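# A Short Proof of Simultaneous Lifting for Dynamic Knapsack Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loparic, Marchand and Wolsey obtained facets of the dynamic knapsack set by fixing some variables to one and then lifting them back simultaneously. We give a short, self-contained proof of their theorem, for nonnegative capacities, demands of arbitrary sign and any set of fixed variables. The main step is to cut a production plan in the period in which its cumulative supply reaches a prescribed level. Both pieces are given by explicit formulas, and their feasibility is checked directly.

**Keywords:** Dynamic knapsack sets, facets, simultaneous lifting, superadditivity, lot-sizing.

## 1 Introduction

This note concerns the *dynamic knapsack set*

$$Y=\Big\{(y,\sigma)\in B^n\times R_+ :\ \sigma+\sum_{j\le t}a_jy_j\ \ge\ \sum_{j\le t}d_j\ \text{ for } t\in N\Big\},$$

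where $B=\{0,1\}$, $N=\{1,\dots,n\}$, $a\in R^n_+$ and $d\in R^n$. In lot-sizing terms, $\sigma$ is the initial stock, a set-up $y_j=1$ yields $a_j$ units in period $j$, and the demands $d_j$ must be met on time.

The main result of Loparic, Marchand and Wolsey [4, Theorem 2.2] is a family of facets of $\mathrm{conv}(Y)$. One fixes a set of variables to one, writes down a basic inequality for the remaining variables, and gives each fixed variable the coefficient it would receive if it were lifted first. The difficulty is to show that all these coefficients can be used together. The usual sufficient condition is superadditivity of the lifting function [6, 3], and this fails here. Related lifted inequalities are studied in [5] for a single knapsack constraint and in [1] for the lot-sizing polytope.

The only earlier proof of the theorem known to us is that of [4]. We keep its outline: remove the fixed variables one at a time, latest first, and at each step split an optimal solution into two solutions sharing at most one set-up. The argument for the basic inequality and the choice of tight points also follow [4], and are included in full.

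Our contribution is the splitting step, which occupies Appendix 1 of [4]. There one solution is built from a maximal subset of the set-ups that leaves no final surplus. Three cases follow, according to the constraint that determines the initial stock of the other solution, and in two of them the first solution must then be modified. We instead cut the set-ups in chronological order and write down both solutions at once. Assigning production to demand in first-come, first-served order is a familiar device in lot-sizing; see for example [2].

In Section 2 we state the theorem and reduce it to a lemma. Section 3 proves the lemma and gives two examples. No outside result is used.

## 2 Lifted Inequalities for Dynamic Knapsack Sets

For $h\in R^n$ write $h_{1t}=\sum_{j\le t}h_j$, with $h_{10}=0$, and let $e^j$ be the $j$th unit vector. Fix any $T\subseteq N$ and put

$$\delta=d-\sum_{j\in T}a_je^j,\qquad D_t=\max_{0\le i\le t}\delta_{1i},\qquad D=D_n,\qquad c_j=\min[a_j,\,D-D_{j-1}].$$

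Thus $0\le c_j\le a_j$ and $D-c_j\ge D_{j-1}\ge 0$. In the notation of [4], $D=\bar\delta_{1n}$ and $c_j=\min[a_j,\bar\delta_{jn}]$.

A *plan* is a pair $(y,\sigma)\in B^n\times R_+$ with $y_j=0$ for $j\in T$. Its *cost* is $\sigma+\sum_jc_jy_j$, and its *supply* up to period $t$ is

$$P_t=\sigma+\sum_{j\le t}a_jy_j\qquad (t=0,\dots,n).$$

The plan *covers* $h\in R^n$ if $P_t\ge\delta_{1t}+h_{1t}$ for all $t\in N$. The lifting function is

$$\psi_T(h)=\min\Big\{\sigma+\sum_jc_jy_j:\ (y,\sigma)\text{ is a plan covering }h\Big\}-D.$$

The minimum is attained, since each of the finitely many $y$ has a least feasible $\sigma$.

**Observation 1** *A plan with $\sigma+c_ky_k\ge D$ for some $k\in N$ covers $0$. Indeed, $P_t\ge\sigma\ge D_{k-1}\ge\delta_{1t}$ for $t<k$, and $P_t\ge\sigma+a_ky_k\ge D\ge\delta_{1t}$ for $t\ge k$.*

**Proposition 2.1** $\psi_T(0)\ge0$.

**Proof.** Take a plan covering $0$. Its supply is nonnegative and nondecreasing, so $P_t\ge D_t$ for $t=0,\dots,n$. If $c_jy_j=a_jy_j$ for all $j$, its cost is $P_n\ge D$. If $k$ is the first index at which this equality fails, then $c_ky_k=D-D_{k-1}$, and the cost is at least $P_{k-1}+D-D_{k-1}\ge D$. ∎

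**Theorem 2.2** (Loparic, Marchand and Wolsey) *For all $a\in R^n_+$, $d\in R^n$ and $T\subseteq N$, the inequality*

$$\sigma+\sum_{j\in N\setminus T}c_jy_j\ \ge\ D+\sum_{j\in T}\psi_T(a_je^j)(1-y_j)\tag{1}$$

*is valid for $Y$ and defines a facet of $\mathrm{conv}(Y)$.*

**Proof.** Given $(y,\sigma)\in B^n\times R_+$, let $S=\{j\in T:y_j=0\}$, and form a plan by setting the entries of $y$ in $T$ to zero. The cost of this plan is the left side of (1), and $(y,\sigma)\in Y$ exactly when the plan covers $\sum_{j\in S}a_je^j$. Validity therefore follows from

$$\psi_T\Big(\sum_{j\in S}a_je^j\Big)\ \ge\ \sum_{j\in S}\psi_T(a_je^j).$$

For $S=\emptyset$ this is Proposition 2.1. For larger $S$ it follows by induction from Lemma 3.1 below, with $l=\max S$, $u=\sum_{j\in S\setminus\{l\}}a_je^j$ and $v=a_le^l$.

Now let $\chi=\sum_{j\in T}e^j$, and for $j\in T$ let $(y^j,\sigma^j)$ be a cheapest plan covering $a_je^j$. Consider the $n+1$ points

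$$(\chi,\,D),\qquad(\chi+e^j,\,D-c_j)\ \text{ for }j\notin T,\qquad(\chi-e^j+y^j,\,\sigma^j)\ \text{ for }j\in T.$$

They lie in $Y$, by Observation 1 and the choice of $(y^j,\sigma^j)$, and (1) is tight at each. Subtracting the first point from the others gives the $y$-components $e^j$ for $j\notin T$ and $y^j-e^j$ for $j\in T$. These span $R^n$ because every $y^j$ vanishes on $T$, so the points are affinely independent. Finally, (1) is strict at $(\chi,D+1)\in Y$. Hence $\mathrm{conv}(Y)$ has dimension $n+1$ and (1) defines a facet. ∎

## 3 Splitting a Production Plan

We write $y^{<k}$, $y^{\le k}$ and $y^{\ge k}$ for the vectors that keep the indicated entries of $y$ and are zero elsewhere.

**Lemma 3.1** *Let $u,v\in R^n_+$ and $l\in N$, with $u_j=0$ for $j>l$ and $v_j=0$ for $j<l$. Then*

$$\psi_T(u)+\psi_T(v)\le\psi_T(u+v).$$

**Proof.** Let $(y,\sigma)$ be a cheapest plan covering $u+v$, with supplies $P_t$. Covering $u$ never requires a supply above $L=D+u_{1n}$, so we cut the plan at that level. Let $k$ be the first index in $N$ with $P_k\ge L$, or $k=n$ if there is none, and put

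$$m=\min[L-P_{k-1},\ c_ky_k].$$

Define

$$\text{head}=\begin{cases}(y^{<k},\ \sigma+m)&\text{if }m=L-P_{k-1},\\ (y^{\le k},\ \sigma)&\text{otherwise,}\end{cases}\qquad\qquad\text{tail}=(y^{\ge k},\ D-m).$$

Both initial stocks are nonnegative. Indeed $m\le c_k\le D$, and $m<0$ can occur only if $k=1$, in which case it gives $\sigma+m=L\ge0$.

*The head covers $u$.* For $1\le t<k$ its supply is at least $P_t$. For $t\ge k$ its supply is $L$ or $P_k$, and $P_k\ge L$ unless $t=k=n$. So for every $t\in N$ its supply is at least

$$\min[P_t,L]\ \ge\ \delta_{1t}+u_{1t}.$$

*The tail covers $v$.* Since $m\le c_ky_k$, it covers $0$ by Observation 1. This settles the periods $t<l$, where $v_{1t}=0$. For $t\ge l$ we have $u_{1t}=u_{1n}$. Since $m\le L-P_{k-1}$, the supply of the tail in such a period is

$$D-m+\max[P_t-P_{k-1},\,0]\ \ge\ D-L+P_t\ =\ P_t-u_{1t}\ \ge\ \delta_{1t}+v_{1t}.$$

The head costs $\sigma+\sum_{j<k}c_jy_j+m$ and the tail costs $D-m+\sum_{j\ge k}c_jy_j$. Adding these and subtracting $2D$ gives

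$$\psi_T(u)+\psi_T(v)\ \le\ \sigma+\sum_jc_jy_j-D\ =\ \psi_T(u+v).\qquad ∎$$

This completes the proof of Theorem 2.2. The first example below illustrates the cut, and the second shows that the ordering hypothesis of the lemma cannot be dropped.

**Example 1** Consider the instance of [4] with $d=(2,3,2,0,3,1)$, $a=(7,6,5,5,3,2)$ and $T=\{1,5\}$. Here $D=1$ and every $c_j$ equals $1$. Let $u=7e^1$ and $v=3e^5$, so that $L=8$. A cheapest plan covering $u+v$ is $(e^2+e^3,\,2)$, of cost $4$. Its supply reaches $8$ in period $k=2$, and $m=\min[6,1]=1$. The head is $(e^2,\,2)$ and the tail is $(e^2+e^3,\,0)$. They share the set-up in period 2, and their costs add up to $3+2=4+D$.

**Example 2** Let $n=2$, $d=(0,1)$, $a=(2,3)$ and $T=\emptyset$, so that $D=c_1=c_2=1$. Take $u=v=(1,1)$. Covering $u$ means $P_1\ge1$ and $P_2\ge3$. For $y=(0,0),(1,0),(0,1),(1,1)$ the least costs are $3,2,2,2$, so $\psi_T(u)=\psi_T(v)=1$. The plan with $y=(1,1)$ and $\sigma=0$ covers $u+v$ at cost $2$. Hence $\psi_T(u+v)\le1<\psi_T(u)+\psi_T(v)$.

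## 4 Conclusions

The authors of [4] ask for a better understanding of why simultaneous lifting works although $\psi_T$ is not superadditive. The cut above gives a direct explanation. When one nonnegative extra demand ends no later than a second begins, the first is served by the first $L$ units of a plan. The second is served by the set-ups from the cut onwards, together with a new initial stock. The split increases the total cost by exactly $D$, the constant subtracted in the definition of $\psi_T$. Each lifted variable creates extra demand in a single period, so these demands can always be taken in chronological order.

## References

[1] A. Atamtürk and J.C. Muñoz, A study of the lot-sizing polytope, *Mathematical Programming* **99**, 443-465 (2004).

[2] G. German, H. Cambazard, J.-P. Gayon and B. Penz, A global constraint for the capacitated single-item lot-sizing problem, arXiv:1907.02405 (2019).

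[3] Z. Gu, G.L. Nemhauser and M.W.P. Savelsbergh, Sequence independent lifting in mixed integer programming, *Journal of Combinatorial Optimization* **4**, 109-129 (2000).

[4] M. Loparic, H. Marchand and L.A. Wolsey, Dynamic knapsack sets and capacitated lot-sizing, CORE Discussion Paper 2000/47, Louvain-la-Neuve (2000). Journal version: *Mathematical Programming* **95**, 53-69 (2003). Our numbering and comparisons refer to the discussion paper; we have not consulted the journal text.

[5] H. Marchand and L.A. Wolsey, The 0-1 knapsack problem with a single continuous variable, *Mathematical Programming* **85**, 15-33 (1999).

[6] L.A. Wolsey, Valid inequalities and superadditivity for 0-1 integer programs, *Mathematics of Operations Research* **2**, 66-77 (1977).
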